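# ON THE MINIMAX OPTIMALITY OF THE BI-ALTERNATING DIRECTION METHOD OF MULTIPLIERS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang, Heusdens and Kleijn bounded the primal-dual gap of the bi-alternating direction method of multipliers (BiADMM) by $R^2/(2\rho K)$, where $K$ is the number of iterations, $\rho$ the penalty and $R$ an initial distance. We determine exactly how far this bound can be improved for convex problems with a saddle point, when the dimension is unrestricted. We allow every randomized method that alternates $K$ times between the two objective functions and solves arbitrary convex subproblems, subexponentially many in the dimension. For every $K$, the smallest possible worst-case gap is $R^2/(4\rho K)$, and BiADMM attains it. More generally, we find the minimax gap for any prescribed norms of, and angle between, non-collinear primal and dual solutions. When the original bound is expressed through the two norms alone, parallel runs improve it by any factor below $4-2/K$, and no method improves it by more than $4-2/K$.

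***Index Terms*—** Distributed optimization, BiADMM, Peaceman–Rachford splitting, lower bounds, penalty selection

## 1. INTRODUCTION

Let $f$ and $g$ be closed, proper and convex functions, coupled through $q$ linear equations in the problem

$$\min_{x,z}\ f(x)+g(z)\quad\text{subject to}\quad Ax+Bz=c. \tag{1}$$

Splitting methods such as ADMM [1] solve (1) by working on $f$ and $g$ in turn. We ask what accuracy can be guaranteed after $K$ such alternations.

In [2], Zhang, Heusdens and Kleijn analyzed BiADMM, which solves subproblems for the conjugates $f^*,g^*$ as well as for $f,g$. Their proof bounds a primal-dual gap at the averaged iterate by $R^2/(2\rho K)$. For a start at the origin, $R=\|\delta^*-\rho Bz^*\|$, where $\delta^*$ is an optimal multiplier. They also suggested that using more information about $f$ and $g$ leads to faster convergence.

BiADMM is a form of Peaceman–Rachford splitting [3, 4]. Davis and Yin [5] showed that the ergodic rate $\mathcal O(K^{-1})$ of that scheme is sharp in order, and Nguyen et al. [6] found the exact worst-case gap of Douglas–Rachford splitting. These results concern individual algorithms. For classes of methods that access $f$ and $g$ separately, lower bounds of order $K^{-1}$ are known up to constant factors [7, 8, 9].

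Exact lower bounds are known for the residual of deterministic methods that call one fixed-point map [10, 11]. Such a method can neither change the penalty nor examine $f$ and $g$ separately. Separate projection oracles are studied in [12], which also reviews the strongly convex case. To our knowledge, the exact minimax gap for (1) has not been determined.

In this work we find it for every $K$, with the worst case taken over all dimensions. The competing methods may be randomized and may solve subexponentially many convex subproblems of their own choice. The minimax gap in the setting of [2] is $R^2/(4\rho K)$, so no use of conjugates, matrix penalties or momentum within this class improves on BiADMM in the worst case. Under separate bounds $\|Bz^*\|\le X$ and $\|\delta^*\|\le U$, the value is $XU/(2K-1)$.

We then suppose that the two norms are unknown. When their ratio lies in a known range, we characterize all attainable bounds up to a factor arbitrarily close to one. We also exhibit a class on which one step of residual balancing [13], with suitable averaging, has a better worst case than BiADMM with any fixed penalty.

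## 2. ALTERNATING METHODS AND THEIR ERROR BOUNDS

This section fixes the error measures and the class of methods, and then derives the upper bounds. Throughout, $K\ge1$ is fixed and $N=2K-1$.

### 2.1. Measuring the error

The Lagrangian of (1) is $L_p(x,z,\delta)=f(x)+g(z)+\delta^T(c-Ax-Bz)$.

**Assumption 1.** *The function $L_p$ has a saddle point $(x^*,z^*,\delta^*)$, and the subproblems in (6) below have minimizers for all values of their parameters.*

The second requirement holds whenever $A$ and $B$ have full column rank. An *instance* is such a problem together with one of its saddle points. We measure distances from the origin, since any other starting point is reduced to it by translating $z$ and adding linear terms to $f$ and $g$. Put $L^*=f(x^*)+g(z^*)$ and

$$y^*=Ax^*-c=-Bz^*,\qquad X=\|y^*\|,\qquad U=\|\delta^*\|,\qquad C=y^{*T}\delta^*. \tag{2}$$

For $w=(x,z,\delta,\lambda)$, let $r(w)=c-Ax-Bz$ and $s(w)=\delta-\lambda$ be the primal and dual residuals. For $y,u\in\mathbb R^q$ define

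$$\begin{aligned}p(w)&=f(x)+g(z)+f^*(A^T\lambda)+g^*(B^T\delta)-\lambda^Tc,\\ \Delta(w;y,u)&=p(w)+u^Tr(w)+y^Ts(w).\end{aligned} \tag{3}$$

We use three errors, all convex in $w$:

$$\begin{aligned}\underline G(w)&=L_p(x,z,\delta^*)-L^*,\\ G(w)&=\Delta(w;y^*,\delta^*),\\ \overline G(w)&=p(w)+U\|r(w)\|+X\|s(w)\|.\end{aligned} \tag{4}$$

The middle one is the quantity $p(w)+(w-w^*)^TF(w)$ bounded in [2, Theorem 2]. We have

$$G-\underline G=\big[f(x^*)+f^*(A^T\lambda)-\lambda^TAx^*\big]+\big[g(z^*)+g^*(B^T\delta)-\delta^TBz^*\big].$$

The inequalities of Fenchel and Cauchy–Schwarz therefore give

$$0\le\underline G\le G\le\overline G. \tag{5}$$

For the same reasons, the penalized objective error $f(x)+g(z)-L^*+U\|r(w)\|$ lies between $\underline G$ and $\overline G$. All our lower bounds hold for the smallest error $\underline G$.

### 2.2. The class of methods

A *method* knows $A$, $B$, $c$ and $K$, may use random numbers, and has $2K$ turns. It queries $f$ in odd turns and $g$ in even turns, and finally outputs an arbitrary point $w$.

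A query to $f$ consists of any closed, proper and convex function $h$ and a point $x_0$. The reply is the minimizer $x$ of $f+h$ nearest to $x_0$, together with $f(x)$ and $\partial f(x)$. If no finite minimum is attained, the reply says so. Queries to $g$ have the same form.

Each query is a measurable function of the random numbers and all earlier replies, including those of the current turn. For every sequence of replies, the number of queries is at most $m(q)$, where $\ln m(q)=o(q)$.

Linear functions $h$ evaluate the conjugates. Quadratic ones give proximal steps with arbitrary matrix penalties and, by Moreau's identity, proximal steps for the conjugates.

The *minimax value* of an error on a class of instances is the infimum over methods of the supremum of the expected error on the class. Our classes contain instances of all dimensions, and the method may depend on the class.

### 2.3. Upper bounds for BiADMM

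Start from $(y_0,u_0)$, which is $(0,0)$ unless stated otherwise. In turn $t=2k-1$, set

$$\begin{aligned}&\hat x_k\in\arg\min_x\ f(x)-u_{t-1}^TAx+\tfrac\rho2\|Ax-c-y_{t-1}\|^2,\\ &y_t=A\hat x_k-c,\qquad u_t=\hat\lambda_k=u_{t-1}-\rho(y_t-y_{t-1}).\end{aligned} \tag{6a}$$

In turn $t=2k$, set

$$\begin{aligned}&\hat z_k\in\arg\min_z\ g(z)-u_{t-1}^TBz+\tfrac\rho2\|Bz+y_{t-1}\|^2,\\ &y_t=-B\hat z_k,\qquad u_t=\hat\delta_k=u_{t-1}+\rho(y_t-y_{t-1}).\end{aligned} \tag{6b}$$

The optimality conditions read $A^T\hat\lambda_k\in\partial f(\hat x_k)$ and $B^T\hat\delta_k\in\partial g(\hat z_k)$. Hence $\hat\lambda_k$ and $\hat\delta_k$ maximize, in their respective turns, the strongly concave functions

$$-f^*(A^T\lambda)+\lambda^T(c+y_{t-1})-\tfrac1{2\rho}\|\lambda-u_{t-1}\|^2,\qquad -g^*(B^T\delta)-\delta^Ty_{t-1}-\tfrac1{2\rho}\|\delta-u_{t-1}\|^2.$$

These are the conjugate subproblems of [2], so (6) is BiADMM.

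We add a parameter $\theta\in[0,1]$ with $K-1+\theta>0$. In a *$\theta$-run*, turn 2 uses $\theta(y_1,u_1)+(1-\theta)(y_0,u_0)$ in place of $(y_1,u_1)$. The output $\bar w$ consists of the weighted averages of $(\hat x_k,\hat\lambda_k)$ and of $(\hat z_k,\hat\delta_k)$. Turns $1$ and $2K$ have weight $\omega_t=\theta$, and the others have weight $\omega_t=1$.

Thus $\theta=1$ is the averaged BiADMM of [2], and $\theta=0$ amounts to $K-1$ iterations in the opposite order. For $\theta=\frac12$, the first iteration is an ADMM iteration.

In the spirit of [14], we call an affine function $\ell(y,u)$ a *certificate* for $w$ if $\Delta(w;\cdot,\cdot)\le\ell$. Its linear part is then $u^Tr(w)+y^Ts(w)$. Its maximum over $\|y\|=X$, $\|u\|=U$ is

$$\bar\ell(X,U)=\ell(0,0)+U\|r(w)\|+X\|s(w)\|\ \ge\ \overline G(w).$$

A convex combination of certificates certifies the same combination of points.

**Lemma 1.** *The output of a $\theta$-run has a certificate, computable from the iterates, such that for all $y,u$,*

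$$\ell(y,u)\le\frac{\theta\|u-u_0+\rho(y-y_0)\|^2+(1-\theta)\|u-u_0-\rho(y-y_0)\|^2}{4\rho(K-1+\theta)}. \tag{7}$$

*Proof.* Fix $(y,u)$. Then $\Delta$ is the sum of the two convex functions

$$f(x)+f^*(A^T\lambda)-\lambda^T(c+y)-u^T(Ax-c)+y^Tu,\qquad g(z)+g^*(B^T\delta)+\delta^Ty-u^TBz-y^Tu.$$

Fenchel's inequality is tight at the iterates. So the function belonging to turn $t$ has, at the iterate of that turn, the value

$$\Delta_t=(-1)^{t-1}(u_t-u)^T(y_t-y).$$

Let $\ell=\sum_t\omega_t\Delta_t/(K-1+\theta)$. Odd and even turns each have total weight $K-1+\theta$, so the terms $y^Tu$ cancel. By Jensen's inequality, $\ell$ is a certificate for $\bar w$.

Put $e_t^\pm=u_t-u\pm\rho(y_t-y)$, so that $4\rho\Delta_t=(-1)^{t-1}(\|e_t^+\|^2-\|e_t^-\|^2)$. The updates give $e_t^+=e_{t-1}^+$ for odd $t$, $e_t^-=e_{t-1}^-$ for even $t\ge4$, and $e_2^-=\theta e_1^-+(1-\theta)e_0^-$.

Let $d_1=\theta\|e_1^-\|^2+(1-\theta)\|e_0^-\|^2$, which is at least $\|e_2^-\|^2$. For $t\ge2$, let $d_t=\|e_t^+\|^2$ if $t$ is even and $d_t=\|e_t^-\|^2$ if $t$ is odd. If $D$ denotes the numerator in (7), then

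$$4\rho\theta\Delta_1=D-d_1,\qquad 4\rho\Delta_t\le d_{t-1}-d_t\quad(t\ge2).$$

In particular $4\rho\theta\Delta_{2K}\le d_{2K-1}$. Summing gives $4\rho\sum_t\omega_t\Delta_t\le D$. □

For $\theta=1$, this is the usual telescoping argument for Peaceman–Rachford splitting; compare [5]. Write $H_\rho(y,u)=\frac\rho2\|y\|^2+\frac1{2\rho}\|u\|^2$, for vectors or scalars. For $\theta=1$, $0$ and $\frac12$, respectively, Lemma 1 yields

$$G(\bar w)\le\frac{\|\delta^*+\rho y^*\|^2}{4\rho K},\qquad G(\bar w)\le\frac{\|\delta^*-\rho y^*\|^2}{4\rho(K-1)},\qquad \overline G(\bar w)\le\frac{H_\rho(X,U)}N. \tag{8}$$

## 3. MINIMAX ANALYSIS

We now show that the constants in (8) are optimal, even against methods that are told $X$, $U$ and $C$.

**Theorem 1.** *Let $X,U>0$ and $|C|<XU$. On the class of instances with these values in (2), the minimax values of $\underline G$ and $G$ both equal*

$$T=\min\left\{\frac{XU+C}{2K},\ \frac{XU-C}{2K-2}\right\}, \tag{9}$$

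*where the second term is omitted for $K=1$. The value is attained by BiADMM with $\rho=U/X$, run in one of its two orders.*

The proof rests on the following lemma. It treats two instances at once, as Section 4 will require.

**Lemma 2.** *Let $0<X_1\le X_2$, $U_1\ge U_2>0$ and $\varepsilon>0$, and let $\pi_1,\pi_2\ge0$ sum to one. There are numbers $C_1,C_2$ with $|C_i-X_iU_i/N|\le\varepsilon$ such that the following holds. For every method there are two instances, with values $(X_i,U_i,C_i)$ in (2), on which its errors satisfy*

$$\pi_1\mathbb E\,\underline G_1+\pi_2\mathbb E\,\underline G_2\ \ge\ \frac{(\pi_1X_1+\pi_2X_2)(\pi_1U_1+\pi_2U_2)}N-\varepsilon. \tag{10}$$

*Both instances have $A=I$, $B=-I$ and $c=0$, and their vectors $x^*,\delta^*$ vanish in the first two coordinates.*

We use a chain whose links alternate between $f$ and $g$, as in [7, 8], and hide it with random directions and small dead zones, as in [8]. Indistinguishable instances with different parameters were used for stochastic optimization in [15]. The additional ingredient here is a choice of links and end terms that loses no constant factor.

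*Proof.* **Construction.** Let $\eta>0$ be small and $\tau=\eta^2$. Let $v_1,\dots,v_{N+1}$ be a uniformly random orthonormal system in $\{0\}^2\times\mathbb R^{q-2}$, and write $\xi_j(x)=v_j^Tx$. Put $b_i=U_i/\sqrt N$ and

$$x_i^*=z_i^*=\sum_{j=1}^N\big(a_i-(j-1)\tau\big)v_j+\eta a_iv_{N+1},\qquad \delta_i^*=b_i\sum_{j=1}^N(-1)^{j-1}v_j.$$

The norm of $x_i^*$ is continuous and strictly increasing in $a_i\ge N\tau$. For small $\eta$ we can therefore choose $a_i$ so that $\|x_i^*\|=X_i$. Then $a_1\le a_2$, and $a_i\to X_i/\sqrt N$ as $\eta\to0$. Moreover $\|\delta_i^*\|=U_i$ and

$$C_i=x_i^{*T}\delta_i^*=b_i\big(a_i-(K-1)\tau\big)\to X_iU_i/N.$$

We assume $\eta<\frac12$ and $N\eta<a_1$. Put $\bar a=\sum_i\pi_ia_i$ and $\bar b=\sum_i\pi_ib_i$.

Let $I\{\cdot\}$ be $0$ when its condition holds and $+\infty$ otherwise, and let $[\alpha]_+=\max\{\alpha,0\}$. For instance $i$, define

$$\begin{aligned}\psi_0&=-\bar b\,\xi_1+I\{a_1\le\xi_1\le a_2\},\\ \psi_j&=I\{\xi_j-\xi_{j+1}\le\tau\}\qquad(1\le j<N),\\ \psi_N&=b_i\big[\xi_N-(1-\eta)a_i\big]_++I\{\eta\xi_N-\xi_{N+1}\le\tau\},\end{aligned}$$

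and

$$f=I\{\|\cdot\|\le X_2\}+\sum_{j\text{ odd}}\psi_j,\qquad g=I\{\|\cdot\|\le X_2\}+\sum_{j\text{ even}}\psi_j. \tag{11}$$

Only $\psi_N$ depends on $i$, and it belongs to $f$ because $N$ is odd. The domains of $f$ and $g$ do not depend on $i$, and both contain $x_i^*$.

**The saddle point.** Group the terms of $\delta_i^{*T}x$ in two ways:

$$\frac{\delta_i^{*T}x}{b_i}=\xi_N+\sum_{\substack{1\le j<N\\ j\text{ odd}}}(\xi_j-\xi_{j+1})=\xi_1-\sum_{\substack{1\le j<N\\ j\text{ even}}}(\xi_j-\xi_{j+1}).$$

Each sum has $K-1$ terms. For $x\in\operatorname{dom}f$ and $z\in\operatorname{dom}g$, it follows that

$$\begin{aligned}f(x)-\delta_i^{*T}x&\ge b_i\big[(1-\eta)a_i-\xi_N(x)\big]_+-(1-\eta)a_ib_i-(K-1)\tau b_i,\\ g(z)+\delta_i^{*T}z&\ge(b_i-\bar b)\xi_1(z)-(K-1)\tau b_i.\end{aligned}$$

Both are equalities at $x_i^*$, where the bracket vanishes because $N\tau<\eta a_i$. Hence

$$L_p(x,z,\delta_i^*)-L_p(x_i^*,z_i^*,\delta_i^*)\ge b_i\big[(1-\eta)a_i-\xi_N(x)\big]_++(b_i-\bar b)\big(\xi_1(z)-a_i\big). \tag{12}$$

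The right side is nonnegative, since $b_1\ge\bar b\ge b_2$ and $a_1\le\xi_1(z)\le a_2$. As $x_i^*=z_i^*$, the triple $(x_i^*,z_i^*,\delta_i^*)$ is a saddle point, and the left side of (12) is $\underline G_i$.

**What the method sees.** Consider a simulated run in which turn $t$ is answered using (11) with all terms $\psi_j$, $j\ge t$, deleted. By parity, the remaining terms have $j\le t-2$. So the replies up to turn $t$ depend only on $v_1,\dots,v_{t-1}$ and the method's random numbers. Since $t\le N+1$, the term $\psi_N$ is never used. The simulated output, with primal part $(\tilde x,\tilde z)$, thus depends on neither $i$ nor $v_{N+1}$.

Let $\mathcal A$ be the event that both of the following hold in the simulated run:

- for every turn $t$, each point $x$ returned in it has $|\xi_j(x)|<\tau/2$ for all $j\ge t$;
- either $\|\tilde x\|>X_2$ or $|\xi_{N+1}(\tilde x)|<\tau/2$.

Given $v_1,\dots,v_{t-1}$, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $q-N-2$. For $v$ uniform on the unit sphere of $\mathbb R^d$ and $\|e\|\le1$, one has $\mathbb P(|v^Te|\ge\alpha)\le2e^{-d\alpha^2/2}$ [16, Lemma 2.2]. All returned points have norm at most $X_2$. A union bound gives

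$$1-\mathbb P(\mathcal A)\le2(m(q)+1)(N+1)\exp\!\Big(-\frac{(q-N-2)\tau^2}{8X_2^2}\Big),$$

which tends to zero as $q\to\infty$.

On $\mathcal A$, every simulated reply is correct for both instances. Indeed, the deleted terms are nonnegative and vanish in a neighbourhood of the returned point. Restoring them keeps that point a minimizer, creates no new minimizer, and preserves the value and the subdifferential there. A simulated subproblem without a finite minimum has an empty domain, by compactness, and this also persists. By induction on the queries, both true runs coincide with the simulated one on $\mathcal A$.

**The error.** Suppose that $\mathcal A$ occurs. If $\tilde x\notin\operatorname{dom}f$ or $\tilde z\notin\operatorname{dom}g$, both errors are infinite. Otherwise, the constraint in $\psi_N$ gives $\xi_N(\tilde x)\le(\tau+\tau/2)/\eta\le2\eta$. When (12) is averaged with the weights $\pi_i$, the terms in $\xi_1(\tilde z)$ cancel, and we obtain

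$$\sum_i\pi_i\underline G_i\ge\sum_i\pi_ib_i\big((1-\eta)a_i-2\eta\big)-\sum_i\pi_i(b_i-\bar b)a_i=\bar a\bar b-\eta\Big(2\bar b+\sum_i\pi_ia_ib_i\Big).$$

As $\eta\to0$, this tends to the fraction in (10). Outside $\mathcal A$, the errors are nonnegative.

Choose $\eta$ small, independently of the method, and then $q$ large. Then (10) holds on average over $(v_j)$, and hence for some fixed choice of these vectors. □

*Proof of Theorem 1.* For $\rho=U/X$ we have $\|\delta^*\pm\rho y^*\|^2=2\rho(XU\pm C)$. The upper bound therefore follows from (8).

For the lower bound, take $\sigma>0$ with $\sigma^2XU/N<T$. By (9) and $|C|<XU$,

$$|C-\sigma^2XU/N|<(1-\sigma^2)XU.$$

Apply Lemma 2 with $X_1=X_2=\sigma X$, $U_1=U_2=\sigma U$ and $\pi_1=1$. For small $\varepsilon$ we still have $|C-C_1|<(1-\sigma^2)XU$. So there are vectors $y',u'$, supported on the first two coordinates, with

$$\|y'\|^2=(1-\sigma^2)X^2,\qquad\|u'\|^2=(1-\sigma^2)U^2,\qquad y'^Tu'=C-C_1.$$

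Replace $f(x)$ by $f(x-y')+u'^Tx$ and $g(z)$ by $g(z-y')-u'^Tz$. This turns the Lagrangian into $L_p(x-y',z-y',\delta-u')$. Each query to a shifted function can be answered by one query to the original. Thus any method, applied to the shifted problem, defines a method for the original problem with the same error $\underline G$.

Lemma 2 supplies an instance on which this second method has expected error at least $\sigma^2XU/N-\varepsilon$. By orthogonality, the shifted instance has exactly the values $(X,U,C)$. Let $\varepsilon\to0$, and let $\sigma^2XU/N$ increase to $T$. □

**Corollary 1.** *Let $\rho,R,X_0,U_0>0$.*

*(a) On the class $\|\delta^*-\rho Bz^*\|\le R$, the minimax values of $\underline G$ and $G$ equal $R^2/(4\rho K)$. The averaged BiADMM of [2] attains this value.*

*(b) On the class $X\le X_0$, $U\le U_0$, the minimax values of all three errors equal $X_0U_0/(2K-1)$. A $\frac12$-run with penalty $U_0/X_0$ attains this value.*

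*Proof.* The upper bounds are in (8). For (a), apply Theorem 1 with $U=\rho X=R/\sqrt2$ and $C=0$. For (b), apply Lemma 2 with both points equal to $(X_0,U_0)$. □

## 4. APPLICATION TO PENALTY SELECTION

The penalty $U/X$ is rarely known in advance. We therefore ask which bounds a single method can satisfy for many values of $(X,U)$ at once.

### 4.1. The attainable bounds

Let $S\subseteq(0,\infty)^2$ and $\Phi:S\to[0,\infty)$. A method *guarantees* $\Phi$ for an error if its expected error is at most $\Phi(X,U)$ on every instance with $(X,U)\in S$. The decisive condition is

$$\sum_i\pi_i\Phi(X_i,U_i)\ \ge\ \frac1N\Big(\sum_i\pi_iX_i\Big)\Big(\sum_i\pi_iU_i\Big) \tag{13}$$

for all finite families $(X_i,U_i)\in S$ and all probability vectors $\pi$.

**Theorem 2.** *(a) If some method guarantees $\Phi$ for $\underline G$, then (13) holds.*

*(b) Suppose that (13) holds and that $0<\rho_-\le U/X\le\rho_+<\infty$ on $S$. For every $M\ge2$, a convex combination of $M$ parallel $\frac12$-runs, with weights computed from their iterates, guarantees $\gamma\Phi$ for $\overline G$, where*

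$$\gamma=\cosh\frac{\ln(\rho_+/\rho_-)}{2M-2}.$$

Note that $\gamma\to1$ as $M\to\infty$. The weights come from the next lemma.

**Lemma 3.** *Let $w_1,\dots,w_M$ have certificates $\ell_1,\dots,\ell_M$, and let $\Psi$ be a real function on $S\subseteq[0,\infty)^2$. Suppose that $\min_j\bar\ell_j(\sum_i\pi_iP_i)\le\sum_i\pi_i\Psi(P_i)$ for all convex combinations of points $P_i\in S$. Then there is a probability vector $\mu$, depending only on $\Psi$ and the $\bar\ell_j$, such that $\overline G(\sum_j\mu_jw_j)\le\Psi(X,U)$ whenever $(X,U)\in S$.*

*Proof.* The functions $\bar\ell_j$ are affine. For finitely many $P_i$, von Neumann's minimax theorem gives

$$\min_\mu\max_i\Big[\sum_j\mu_j\bar\ell_j(P_i)-\Psi(P_i)\Big]=\max_\pi\Big[\min_j\bar\ell_j\Big(\sum_i\pi_iP_i\Big)-\sum_i\pi_i\Psi(P_i)\Big]\le0.$$

By compactness of the simplex, one $\mu$ satisfies $\sum_j\mu_j\bar\ell_j\le\Psi$ on all of $S$. Convexity of $\overline G$ completes the proof. □

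*Proof of Theorem 2.* (a) Suppose that (13) fails for some finite family. Let $\varphi(\pi)$ be its right side minus its left side, and choose a maximizer of $\varphi$ with the fewest nonzero entries.

If there were three or more such entries, some nonzero direction supported on them would preserve $\sum_i\pi_i$ and $\sum_i\pi_iX_i$. Along that direction $\varphi$ is affine, and hence constant by maximality. We could then move until an entry vanishes.

If there were two entries with $(X_1-X_2)(U_1-U_2)\ge0$, then $\varphi$ would be convex on their edge, and an endpoint would also be a maximizer.

So (13) fails for two points, possibly equal, with $X_1\le X_2$ and $U_1\ge U_2$. This contradicts Lemma 2.

(b) Use penalties $\rho_1,\dots,\rho_M$ in geometric progression from $\rho_-$ to $\rho_+$. On the convex cone $\rho_-\le U/X\le\rho_+$,

$$\min_jH_{\rho_j}(X,U)=XU\min_j\cosh\Big(\ln\frac{\rho_jX}U\Big)\le\gamma XU. \tag{14}$$

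Lemma 1 gives $\bar\ell_j\le H_{\rho_j}/N$. By (13) and (14), Lemma 3 applies with $\Psi=\gamma\Phi$. □

In terms of $X$ and $U$, the bound of [2] is $2J_\rho/K$, where

$$J_\rho(X,U)=\frac{(\rho X+U)^2}{4\rho}.$$

This is the Fitzpatrick function of the map $X\mapsto\rho X$. Such functions are known to be the minimal convex majorants of the product $XU$ [17]. The next result shows that the bound of [2] has an optimal shape, and that its constant is too large by exactly $2N/K=4-2/K$.

**Corollary 2.** *Let $\rho>0$.*

*(a) For every $M\ge2$, a convex combination of $M$ parallel $\frac12$-runs achieves $\overline G\le\cosh\big(\frac{\ln2}{M-1}\big)J_\rho(X,U)/N$ on all instances.*

*(b) If a method guarantees $\Phi\le J_\rho/N$ for $\underline G$ on $(0,\infty)^2$, then $\Phi=J_\rho/N$.*

*(c) If a method guarantees $\Phi$ for $\underline G$ on $(0,\infty)^2$, and $\Phi$ is homogeneous of degree two, then $\Phi\ge J_{\rho'}/N$ for some $\rho'>0$.*

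*Proof.* (a) Take the grid of Theorem 2 with $\rho_-=\rho/2$ and $\rho_+=2\rho$. Inside the corresponding cone, use (14) and $XU\le J_\rho$. Outside it, one of

$$J_\rho-H_{2\rho}=\frac{X(2U-3\rho X)}4,\qquad J_\rho-H_{\rho/2}=\frac{U(2\rho X-3U)}{4\rho} \tag{15}$$

is nonnegative. Thus $\min_j\bar\ell_j\le\gamma J_\rho/N$ on $[0,\infty)^2$. Since $J_\rho$ is convex, Lemma 3 applies.

(b) On a line $\rho X+U=2\rho\alpha$, the function $J_\rho$ equals $\rho\alpha^2$. This is the product of the coordinates of $P_0=(\alpha,\rho\alpha)$. Let $P\in(0,\infty)^2$ lie on the line. Write $P_0$ as a convex combination of $P$ and another such point, with positive weight on $P$. Then (13) excludes $\Phi(P)<J_\rho(P)/N$.

(c) For $\beta>0$, let $I_\beta=\{\rho'>0:J_{\rho'}(1,\beta)\le N\Phi(1,\beta)\}$. This is a compact interval, and it contains $\beta$ by (13) for a single point.

Suppose that two such intervals were disjoint, and pick $\rho'$ strictly between them. By homogeneity, $\Phi<J_{\rho'}/N$ on two rays on opposite sides of the ray $U=\rho'X$. Their intersections with the line $\rho'X+U=2\rho'$ would violate (13), as in (b). So the intervals intersect pairwise, and hence have a common point. □

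By (c) and (8), every guaranteed bound that is homogeneous of degree two is matched within a factor $2-1/K$, for all $(X,U)$ simultaneously, by the averaged BiADMM with one fixed penalty.

### 4.2. One step of residual balancing

Consider the class $\rho X+U\le R$. By Corollaries 1(b) and 2(a), its minimax value is $R^2/(4\rho(2K-1))$ for all three errors.

For $K\ge2$, the averaged BiADMM falls short of this value for every fixed penalty $\rho'$. We use a scalar example similar to one in [6]. Take the constraint $x=z$ and

$$f(x)=Ux+\alpha|x-X|,\qquad g(z)=-Uz,\qquad\alpha=\frac{\rho'X+U}{2K}.$$

The saddle point is $(X,X,U)$. Induction in (6) gives $\hat\lambda_k=U-\alpha$, $\hat\delta_k=U$ and $\rho'(X-\hat x_k)=(2K-2k+1)\alpha$ for $k\le K$. Hence $\underline G(\bar w)=K\alpha^2/\rho'=J_{\rho'}(X,U)/K$. For one of the choices $(X,U)=(R/\rho,0)$ and $(0,R)$, this is at least $R^2/(4\rho K)$.

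Part of the difference can be recovered without parallel runs, by doubling or halving the penalty once according to the residuals [13].

**Theorem 3.** *Let $\rho>0$ and $K=3k-1$ with $k\ge1$. There is a deterministic method that solves one subproblem of the form (6) per turn, changes its penalty once, and satisfies on every instance*

$$\overline G\le\frac{0.8\,J_\rho(X,U)}{K-5/4}.$$

*For $K\ge8$, its worst case on the class $\rho X+U\le R$ is therefore smaller than that of the averaged BiADMM of [2] with any fixed penalty.*

*Proof.* Put $N_1=4k-3$ and $N_2=2k-1$. A $\frac12$-run with $2k-1$ iterations and penalty $\rho$ yields a point $w_1$ with a certificate $\ell_1\le H_\rho/N_1$. Let $r,s$ be its residuals. Set $\rho'=2\rho$ if $\rho\|r\|\ge\|s\|$, and $\rho'=\rho/2$ otherwise.

Since $H_\rho\le2H_{\rho'}$, the quadratic $H_{\rho'}-\frac{N_1}2\ell_1$ is nonnegative. Its minimizer is $(y_0,u_0)=\frac{N_1}2(s/\rho',\rho'r)$, so it is at least $H_{\rho'}(y-y_0,u-u_0)$.

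Use the remaining $k$ iterations for a $\frac12$-run with penalty $\rho'$ from $(y_0,u_0)$. By Lemma 1, its certificate $\ell'$ satisfies

$$\tfrac{N_1}2\ell_1+N_2\ell'\le H_{\rho'}.$$

Because $N_1/2+N_2\ge N_1$, the corresponding convex combination $w_2$ of the two outputs has a certificate $\ell_2\le H_{\rho'}/N_1$.

Suppose that $\rho'=2\rho$; the other case is symmetric. Let $\gamma=\cosh(\frac12\ln2)=3/\sqrt8$. For $U\ge\rho X$, (14) and (15) give $\min\{\bar\ell_1,\bar\ell_2\}\le\gamma J_\rho/N_1$. For $U\le\rho X$, put $X'=(\rho X+U)/(2\rho)\le X$. Then

$$\bar\ell_1(X,U)=\bar\ell_1(X',\rho X')-(X-X')(\rho\|r\|-\|s\|)\le\frac{\rho X'^2}{N_1}=\frac{J_\rho(X,U)}{N_1}.$$

Lemma 3 now gives a convex combination of $w_1$ and $w_2$ with $\overline G\le\gamma J_\rho/N_1$. Finally, $N_1=\frac43(K-\frac54)$ and $\frac34\gamma<0.8$. □

## 5. CONCLUSION

In unrestricted dimension, the bound $R^2/(2\rho K)$ of [2] can be halved, and no method in the class of Section 2.2 can do better. BiADMM attains the optimal constant for every $K$. When the bound is written through the primal and dual norms, the limiting improvement is $4-2/K$, and it is approached by combining several penalties.

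Our hard instances depend on $K$ and have large dimension, so they do not rule out faster convergence in fixed dimension or under strong convexity. The minimax value on the class $\rho X+U\le R$ with only one subproblem per turn remains open.
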